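\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bg}{\bar\gamma}

\begin{document}

\title{Exact Simulation of Non-stationary Reflected\\ Brownian Motion without Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Mousavi and Glynn that reflected
Brownian motion (RBM) with time-dependent drift and variance can be sampled exactly in
expected time $\mathcal{O}(1/\bg^2)$, uniformly in the time horizon. The hypotheses are
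theirs: after a time change to unit variance, the drift and its derivative are bounded,
and the integral of the drift over any interval of length $u$ is at most $d-\bg u$. We
keep the outer loop of their algorithm and replace the localization subroutine by a
single rejection test on standard random variables. With $d$ and the bounds on the drift
held fixed, the proof gives the sharper running time $\mathcal{O}(1/\bg)$.
\end{abstract}

\section{Introduction}

The subject of this paper is the generation of exact samples from a reflected Brownian
motion (RBM) whose coefficients vary with time. Such a process models the workload of a
heavily loaded queue with a changing pattern of arrivals or service. It is the
non-negative solution of
\begin{equation}\label{RBM}
dX(t)=\mu(t)\,dt+\sigma(t)\,dB(t)+dL(t),\qquad X(0)=x_0,
\end{equation}
in which $\mu$ and $\sigma$ are deterministic, $B$ is a standard Brownian motion, and the
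continuous non-decreasing process $L$ grows only when $X=0$. In general no formula for the
law of $X(t)$ is available.

\citet[Theorem 7.1]{MG} showed that $X(t)$ and the last idle time before $t$ can
nevertheless be sampled exactly in expected time $\mathcal{O}(1/\bg^2)$, however large $t$
is. This requires that the drift, on the time scale of unit variance, be bounded, have a
bounded derivative, and be at most $-\bg$ on average (Assumptions \ref{A1} and \ref{A2}
below). Their algorithm alternates between simulating a stretch of the free process and
skipping a stretch on which no new maximum can occur. Skipping is easy. The difficulty lies
in sampling the maximum of a stretch, and its location, because the likelihood ratio with
respect to Brownian motion is unbounded.

Mousavi and Glynn bound this ratio by localization, that is, by stopping the path when it
leaves a strip. They then need three further samplers, each based on an infinite series of
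theta type: one for the exit time \citep{BJ}, one for the path given the exit time
\citep{CH}, and one for the maximum of a meander \citep{Dev}. They also need Poisson
thinning, and a lower bound on the random step length in order to count steps. The other
standard way to bound the ratio, by layered Brownian bridges \citep{BPR08,PJR}, likewise
conditions the path to stay between two barriers.

We show that the path need not be confined at all. Given its maximum, the location of the
maximum and its endpoint, a Brownian path differs from a tent function by at most the norm
of a Gaussian bridge of variance at most $1/4$. The tent contributes an explicit factor to
the likelihood ratio. On a short interval, the mean of the remaining factor has an unbiased
estimator with values in $[0,2]$. One rejection test therefore samples a step of
deterministic length, and two geometric tail bounds count the steps. The proof cites only
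classical facts about Brownian motion with constant drift, together with the
Cameron--Martin formula.

The result is Theorem \ref{main}. It has the hypotheses, the output and the bound on the
number of iterations of the Mousavi--Glynn theorem, and it lowers the running time to
$\mathcal{O}(1/\bg)$ when the other constants are fixed. The algorithm that achieves this
is a simplification of theirs; we do not re-analyze their subroutine.

In Section \ref{reduction} we recall how the problem reduces to sampling a maximum, and we
state the assumptions. Section \ref{algorithm} presents the algorithm, Section \ref{local}
constructs its subroutine, and Section \ref{analysis} proves the theorem.

\section{Reducing the Queueing Model to a Maximum}\label{reduction}

The reduction in this section follows \citet[Sections 2 and 3]{MG}. Let
$\widetilde Y(s)=\int_0^s\mu(u)\,du+\int_0^s\sigma(u)\,dB(u)$, and let
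$Y(s)=\widetilde Y(t)-\widetilde Y(t-s)$ be its reversal from time $t$. Write $M(t)$ for the
maximum of $Y$ on $[0,t]$ and $v_t$ for the first time at which it is attained. The explicit
solution of (\ref{RBM}) \citep[Chapter 2]{Har} reads
\[
X(t)=\max\{M(t),\,x_0+Y(t)\}.
\]
If $M(t)\geq x_0+Y(t)$, the last zero of $X$ in $[0,t]$ is $t-v_t$; otherwise $X$ has no zero
there. It is therefore enough to sample $(v_t,M(t),Y(t))$.

The process $Y$ has drift $\mu(t-\cdot)$ and volatility $\sigma(t-\cdot)$. From now on, $\mu$
and $\sigma$ stand for these reversed coefficients, which we take to be given on
$[0,\infty)$. We also allow $t=\infty$, which describes a queue started in the infinite past.
The target is then $(v_\infty,M(\infty))$. Put
\[
\Lambda(s)=\int_0^s\sigma^2(u)\,du,\qquad
\gamma(s)=\frac{\mu(\Lambda^{-1}(s))}{\sigma^2(\Lambda^{-1}(s))},\qquad
\Gamma(s)=\int_0^s\gamma(u)\,du .
\]

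\begin{assumption}\label{A1}
The functions $\mu$ and $\sigma^2>0$ are differentiable, $\Lambda(\infty)=\infty$, and
$|\gamma|\leq\lambda_0$ and $|\gamma'|\leq\lambda_1$ for known positive constants
$\lambda_0,\lambda_1$.
\end{assumption}

\begin{assumption}\label{A2}
For known constants $d,\bg>0$, we have $\Gamma(s+u)-\Gamma(s)\leq d-\bg u$ whenever
$s,u\geq0$.
\end{assumption}

These correspond to Assumptions 3.1, 3.2 and 5.1 of \citet{MG}.\footnote{There,
$\Lambda(\infty)=\infty$ is implicit in the definition of $\gamma$ on $[0,\infty)$. Our
$\lambda_0,\lambda_1$ are their $\tilde m,m$. Their Assumption 5.1 prints these suprema
without absolute values, but their subroutine defines and uses them as bounds on $|\gamma|$
and $|\gamma'|$.} They hold, with constants that do not depend on the time of reversal, if
$\mu$ and $\sigma^2>0$ are continuously differentiable with a common period over which $\mu$
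has negative integral.

Let $Z(s)=B(s)+\Gamma(s)$, let $m(s)$ be the maximum of $Z$ on $[0,s]$, and let $\eta_s$ be the
first time at which it is attained. Assumption \ref{A2} gives $Z(s)\to-\infty$ a.s., so
$m(\infty)$ and $\eta_\infty$ are finite. Since $Y$ and $Z(\Lambda(\cdot))$ have the same law,
\begin{equation}\label{timechange}
(v_t,M(t),Y(t))\overset{D}{=}\bigl(\Lambda^{-1}(\eta_T),m(T),Z(T)\bigr),\qquad T=\Lambda(t),
\end{equation}
with the last coordinate omitted when $t=\infty$.

Running time is measured in the usual real-number model. One unit is charged for an
arithmetic operation, a comparison, an elementary function, a uniform random variable, or a
value of $\Gamma$, $\gamma'$, $\Lambda$ or $\Lambda^{-1}$. Exponential, geometric, normal and
arcsine variables then have bounded cost, and so do inverse Gaussian variables \citep{MSH}.

\section{The Proposed Algorithm}\label{algorithm}

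Fix $c>1$. The algorithm stores the current time $s$ and the values
$(z,m,\eta)=(Z(s),m(s),\eta_s)$. It moves forward in one of two ways.

\begin{enumerate}[i.)]
\item If $m-z<cd$, it simulates a step of length $h\leq\Delta$, where
\[
\Delta=\min\{\lambda_0^{-2},\,(4\lambda_1)^{-2/3}\}.
\]
The rescaled step $h^{-1/2}(Z(s+hu)-Z(s))$, $0\leq u\leq1$, is a Brownian motion with drift
$g(u)=\sqrt h\,\gamma(s+hu)$. By the choice of $\Delta$,
\begin{equation}\label{small}
|g|\leq1,\qquad |g'|\leq 1/4 .
\end{equation}
Subroutine 1 of Section \ref{local} samples its \emph{triplet} $(\theta,a,b)$. The triplet of a
continuous path on $[0,1]$ consists of the first location $\theta$ of the maximum, the maximum
$a$, and the drop $b$ from the maximum to the final value.

\item If $m-z\geq cd$, it skips ahead as in Algorithm 2 of \citet{MG}. Put
\[
x=m-z-d>0,\qquad D(u)=B(s+u)-B(s)-\bg u,\qquad \tau=\inf\{u\geq 0\colon D(u)=x\}.
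\]
The maximum does not change during the next $\tau$ units of time, since Assumption \ref{A2}
gives
\begin{equation}\label{dominate}
Z(s+u)\leq z+d+D(u)\leq m\qquad\text{for }u\leq\tau .
\end{equation}
\end{enumerate}

We use two standard facts about $\tau$; see \citet[Sections 3.5.C and 4.3.C]{KS}. First,
\begin{equation}\label{hit}
\PP(\tau<\infty)=e^{-2\bg x},
\end{equation}
and given that it is finite, $\tau$ is inverse Gaussian with mean $x/\bg$ and shape parameter
$x^2$. Second, the law of the maximum of a Brownian bridge gives
\begin{equation}\label{bridge}
\PP(\tau\geq h\mid D(h)=y)=1-\exp\bigl(-2x(x-y)^+/h\bigr).
\end{equation}

\begin{description}
\item[Algorithm 1: Sampling $(v_t,M(t),Y(t))$]\hfill
\begin{enumerate}[1]
\item Set $T=\Lambda(t)$ and $s=z=m=\eta=0$.
\item While $s<T$ and $m-z<cd$:
\begin{itemize}
\item[-] set $h=\min\{\Delta,T-s\}$ and draw $(\theta,a,b)$ by Subroutine 1 with
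$g(u)=\sqrt h\,\gamma(s+hu)$;
\item[-] if $z+\sqrt h\,a>m$, set $m\leftarrow z+\sqrt h\,a$ and $\eta\leftarrow s+h\theta$;
\item[-] set $z\leftarrow z+\sqrt h\,(a-b)$ and $s\leftarrow s+h$.
\end{itemize}
If the loop ends with $s=T$, go to Step 5.
\item Set $x=m-z-d$ and draw $\tau$. If $s+\tau<T$, set
$z\leftarrow z+x+\bg\tau+\Gamma(s+\tau)-\Gamma(s)$, then $s\leftarrow s+\tau$, and go to Step 2.
\item If $T<\infty$, set $h=T-s$. Draw candidates $y\sim\mathcal N(-\bg h,h)$, accepting each
with probability (\ref{bridge}), until one is accepted. Set
$z\leftarrow z+y+\bg h+\Gamma(T)-\Gamma(s)$.
\item Return $(\Lambda^{-1}(\eta),m,z)$, omitting $z$ if $t=\infty$.
\end{enumerate}
\end{description}

Each entry into Step 2 begins an \emph{iteration}. Mousavi and Glynn end the simulated part of
an iteration at an exact level crossing. The skip needs only the inequality $m-z\geq cd$, so we
test it at the ends of steps instead.

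\section{Exact Sampling over a Short Time Interval}\label{local}

In this section we sample the triplet of a Brownian motion on $[0,1]$ whose drift $g$ is
differentiable and satisfies (\ref{small}).

Rejection sampling of diffusions from Brownian proposals is due to \citet{BR}, and
\citet{BPR06} split the proposal at an extremum into Bessel bridges. Estimating an exponential
functional by a random term of its power series goes back at least to \citet{Wag}; see
\citet{FPR} for positive versions that use bounds on the path. That an unbiased estimator in
$[0,1]$ can stand in for an acceptance probability is the starting point of \citet{LKPR}. The
closest construction to ours is that of \citet{BJL}, who sample short transitions of a
diffusion with a widened Gaussian proposal and one geometrically chosen correction term of a
parametrix series. Their estimator is used for nearby endpoints and is extended to the others
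by a recursion. What we add is that, once the tent is subtracted and the variance is doubled,
one bounded estimator serves for every value of the triplet.

We start from the classical decomposition of a Brownian path at its maximum \citep{Wil}. See
\citet[Proposition 2.8.15]{KS} for part (a) below and \citet[Proposition 2]{AGP} for part (b).

\paragraph{Decomposition at the maximum.}
Let $(\theta,a,b)$ be the triplet of a standard Brownian motion $W$.
\begin{enumerate}[(a)]
\item The variables $\theta$, $a^2/(2\theta)$ and $b^2/(2(1-\theta))$ are independent. The first has
the arcsine law on $(0,1)$, and the other two are exponential with rate $1$.
\item Given $(\theta,a,b)$, the two pieces of $a-W$, read outward from time $\theta$, are
independent three-dimensional Bessel bridges from $0$ to $a$ and from $0$ to $b$.
\end{enumerate}

Such a Bessel bridge is the norm of a Brownian bridge in $\R^3$ started at the origin. Hence,
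given $(\theta,a,b)$, we may write
\begin{equation}\label{rep}
W(u)=a-|r(u)\mathbf e+G(u)|,\qquad 0\leq u\leq1 .
\end{equation}
Here $\mathbf e\in\R^3$ is a unit vector, and $r\geq0$ interpolates linearly between $r(0)=a$,
$r(\theta)=0$ and $r(1)=b$, so that $a-r$ is the tent. The coordinates of $G$ are independent
Brownian motions pinned to zero at times $0$, $\theta$ and $1$. Their covariance, for $u\leq v$, is
$R(u,v)=(u-p)(q-v)/(q-p)$ if $u$ and $v$ lie in the same interval
$[p,q]\in\{[0,\theta],[\theta,1]\}$, and is zero otherwise. In particular, $R(u,u)\leq1/4$.

Let $P$ be the law of the triplet under drift $g$, and $Q$ its law under zero drift. Define
\begin{equation}\label{ellf}
\ell=\frac a\theta\int_0^\theta g(u)\,du-\frac b{1-\theta}\int_\theta^1g(u)\,du,\qquad
f(u,y)=g'(u)\bigl(|r(u)\mathbf e+y|-r(u)\bigr).
\end{equation}
By (\ref{small}) and the triangle inequality, every triplet satisfies
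\begin{equation}\label{bounds}
\ell\leq a+b,\qquad |f(u,y)|\leq|y|/4\quad\text{for all }y\in\R^3 .
\end{equation}

\begin{lemma}\label{likelihood}
With the expectation taken over $G$ for a fixed triplet,
\[
\frac{dP}{dQ}(\theta,a,b)=\exp\Bigl(\ell-\frac12\int_0^1g^2\,du\Bigr)\;
\EE\exp\Bigl(\int_0^1f(u,G(u))\,du\Bigr).
\]
\end{lemma}

\begin{proof}
By the Cameron--Martin formula, the likelihood ratio of the whole path is
$\exp(\int_0^1 g\,dW-\frac12\int_0^1 g^2\,du)$. Integration by parts and (\ref{rep}) give
\[
\int_0^1g\,dW=g(1)W(1)-\int_0^1g'W\,du
=g(1)(a-b)-\int_0^1g'\,(a-r)\,du+\int_0^1f(u,G(u))\,du .
\]
Integrating by parts once more, the first two terms on the right equal $-\int_0^1gr'\,du=\ell$.
Now condition on the triplet.
\end{proof}

To estimate the expectation in Lemma \ref{likelihood}, draw $N\geq1$ with $\PP(N=n)=2^{-n}$. Then
draw, independently, uniform times $U_1,\ldots,U_N$ in $[0,1]$ and vectors
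$\xi_1,\ldots,\xi_N\sim\mathcal N(0,2I_3)$. Let $A$ be the Cholesky factor of the matrix
$(R(U_i,U_j))_{i,j\leq N}$, so that this matrix is $AA^{\top}$. Set
\begin{equation}\label{H}
G_i=\sum_{j=1}^NA_{ij}\xi_j,\qquad S=\sum_{j=1}^N|\xi_j|^2,\qquad
H=1+\frac{2^{5N/2}e^{-S/4}}{N!}\prod_{i=1}^Nf(U_i,G_i).
\end{equation}
The $\xi_j$ have twice the natural variance. This produces the weight $e^{-S/4}$, which keeps $H$
bounded.

\begin{lemma}\label{estimator}
For every triplet, $0\leq H\leq2$ and $\EE H=\EE\exp\bigl(\int_0^1f(u,G(u))\,du\bigr)$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $|G_i|^2\leq R(U_i,U_i)\,S\leq S/4$. So (\ref{bounds}) gives
$|f(U_i,G_i)|\leq\sqrt S/8$, and
\[
|H-1|^2\leq\frac{2^{5N}e^{-S/2}}{(N!)^2}\Bigl(\frac S{64}\Bigr)^N
=\frac{1}{N!}\cdot\frac{(S/2)^Ne^{-S/2}}{N!}\leq1 .
\]
On $\{N=n\}$, the factor $2^{3n/2}e^{-S/4}$ is the density of $\mathcal N(0,I_{3n})$ with respect to
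$\mathcal N(0,2I_{3n})$, and the remaining factor $2^n$ cancels $\PP(N=n)$. When the $\xi_j$ are
standard normal, $(G_i)$ has the law of $(G(U_i))$ given the times $U_i$. Therefore
\[
\EE[H-1;\,N=n]=\frac1{n!}\,\EE\prod_{i=1}^nf(U_i,G(U_i))
=\frac1{n!}\,\EE\Bigl[\Bigl(\int_0^1f(u,G(u))\,du\Bigr)^n\Bigr].
\]
Sum over $n\geq1$. The sum and the expectation may be exchanged, because the same identities for
$|f|$ sum to $\EE|H-1|\leq1$.
\end{proof}

\subsection{The Complete Procedure}

It remains to deal with the unbounded factor $e^\ell$. We do so by doubling the variance of the
proposed triplet as well.

\begin{description}
\item[Subroutine 1: Sampling $(\theta,a,b)$ under drift $g$]\hfill
\begin{enumerate}[1]
\item Draw independently an arcsine variable $\theta$ and exponential variables $E_1,E_2$ with rate
$1$. Set $a=2\sqrt{\theta E_1}$ and $b=2\sqrt{(1-\theta)E_2}$.
\item Compute $\ell$ from (\ref{ellf}) and draw $H$ as in (\ref{H}).
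\item With probability $\frac12H\exp(\ell-1-E_1-E_2)$, return $(\theta,a,b)$. Otherwise go to Step 1.
\end{enumerate}
\end{description}

In Algorithm 1, the integrals in $\ell$ are obtained from
$\int_0^ug(v)\,dv=(\Gamma(s+hu)-\Gamma(s))/\sqrt h$.

\begin{proposition}\label{sub}
Under (\ref{small}), Subroutine 1 returns an exact sample from $P$, and its expected running time is
at most an absolute constant.
\end{proposition}

\begin{proof}
By (\ref{bounds}) and the inequality of arithmetic and geometric means,
\[
\ell\leq a+b\leq(\theta+E_1)+(1-\theta+E_2)=1+E_1+E_2 .
\]
Since $0\leq H\leq2$, the number in Step 3 is a probability.

Let $\widetilde Q$ be the law of the proposal. By part (a) of the decomposition, $E_1=a^2/(4\theta)$
and $E_2=b^2/(4(1-\theta))$ have rate $2$ under $Q$, so $dQ/d\widetilde Q=4e^{-E_1-E_2}$. By Lemmas
\ref{likelihood} and \ref{estimator}, a given triplet is accepted with probability
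\[
\frac12\,e^{\ell-1-E_1-E_2}\,\EE H
=\frac{\exp\bigl(\frac12\int_0^1g^2\,du\bigr)}{8e}\;\frac{dP}{d\widetilde Q}(\theta,a,b).
\]
Hence the accepted triplet has law $P$, and each trial succeeds with probability at least $1/(8e)$.
A trial costs $\mathcal O(N^3)$ operations and $\EE N^3<\infty$, so Wald's identity completes the
proof.
\end{proof}

\section{Analysis of Algorithm 1}\label{analysis}

We first check that the algorithm follows the path of $Z$, and then count its steps.

\begin{lemma}\label{coupling}
Under Assumptions \ref{A1} and \ref{A2}, Algorithm 1 can be coupled with $B$ so that, after each
move in Steps 2 and 3, $s$ is a stopping time and $(z,m,\eta)=(Z(s),m(s),\eta_s)$. If the algorithm
stops, it returns the right side of (\ref{timechange}).
\end{lemma}

\begin{proof}
Run the algorithm with its draws read off the path. In Step 2, take $(\theta,a,b)$ to be the triplet of
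the rescaled step. In Step 3, take $\tau$ to be the hitting time of $x$ by $D$. In Step 4, take
$y=D(T-s)$. Step 2 then preserves the stated property by the definition of the triplet. Steps 3 and 4
give the correct value of $z$, because
\[
Z(s+u)=z+D(u)+\bg u+\Gamma(s+u)-\Gamma(s),
\]
and they rightly leave $m$ and $\eta$ unchanged, by (\ref{dominate}).

By the strong Markov property, these draws have the conditional laws that the algorithm uses. For
$(\theta,a,b)$ this is Proposition \ref{sub}. On entering Step 4 the algorithm retains nothing about
$\tau$ except that $\tau\geq T-s$, and by (\ref{bridge}) that step samples $D(T-s)$ given this event.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $c>1$. For every $t\in[0,\infty]$, Algorithm 1
stops a.s.\ and returns an exact sample of $(v_t,M(t),Y(t))$, or of $(v_\infty,M(\infty))$ if
$t=\infty$. The expected number of iterations is at most
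\[
\kappa=\bigl(1-\exp(-2(c-1)d\bg)\bigr)^{-1},
\]
and the expected running time is at most
\begin{equation}\label{cost}
C\Bigl(1+\frac1{\bg}\Bigl(\frac1d+\frac d\Delta\Bigr)\Bigr),
\end{equation}
where $C$ depends only on $c$. For fixed $c$, $d$, $\lambda_0$ and $\lambda_1$, this is
$\mathcal O(1/\bg)$, and hence $\mathcal O(1/\bg^2)$, uniformly in $t$.
\end{theorem}

\begin{proof}
We work with the coupling of Lemma \ref{coupling}. Put $\rho=2(c-1)d\bg$ and $\delta=(c+1)d$.

\emph{Iterations.} In Step 3 we have $x\geq(c-1)d$, and a further iteration requires $\tau<\infty$. By
(\ref{hit}), this has conditional probability at most $e^{-\rho}$. The expected number of iterations is
therefore at most $\sum_{k\geq0}e^{-k\rho}=\kappa$. Likewise, a candidate in Step 4 is accepted with
probability $\PP(\tau\geq h)\geq1-e^{-\rho}$, so that step uses at most $\kappa$ candidates on average.

\emph{Steps in one iteration.} Let $n=\lceil\min\{\delta^2,\delta/\bg\}/\Delta\rceil$, so that
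$\sqrt{n\Delta}+\bg n\Delta\geq\delta$. Consider an iteration that starts at time $s$. Let $J$ be its
number of subroutine calls, and put $s_i=s+in\Delta$. If $J>jn$, then the loop condition holds at
$s_1,\ldots,s_j$, so
\[
Z(s_i)>m(s_i)-cd\geq Z(s_{i-1})-cd,\qquad i=1,\ldots,j.
\]
By Assumption \ref{A2}, this forces
\[
B(s_i)-B(s_{i-1})>-\delta+\bg n\Delta\geq-\sqrt{n\Delta},\qquad i=1,\ldots,j.
\]
Given the past at time $s$, these increments are independent $\mathcal N(0,n\Delta)$ variables, and a
standard normal variable exceeds $-1$ with probability less than $6/7$. Conditionally on that past, we
obtain $\PP(J>jn)\leq(6/7)^j$, and so $\EE J\leq7n$.

\emph{Conclusion.} The expected total number of subroutine calls is at most $7n\kappa$. By Proposition
\ref{sub}, each call has bounded expected cost given the past. The expected running time is thus at most
an absolute constant times $n\kappa$. In particular the algorithm stops a.s., and its output is exact by
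Lemma \ref{coupling}. Since $\kappa\leq1+1/\rho$,
\[
n\kappa\leq1+\frac1\rho+(n-1)+\frac{n-1}{\rho}
\leq1+\frac1\rho+\frac{\delta}{\bg\Delta}+\frac{\delta^2}{\rho\Delta},
\]
which gives (\ref{cost}). Finally, $-\lambda_0u\leq\Gamma(u)\leq d-\bg u$ for all $u\geq0$, so
$\bg\leq\lambda_0$. The last assertion follows from $1\leq\lambda_0/\bg$.
\end{proof}

\begin{remark}
The global bounds $\lambda_0$ and $\lambda_1$ matter only for the running time. Suppose that $|\gamma|$
and $|\gamma'|$ merely have known bounds on each bounded interval. Fix any $\Delta>0$, and carry out each
step of Step 2 as finitely many shorter steps that satisfy (\ref{small}). The proofs of exactness, of
termination and of the bound $\kappa$ are unchanged.
\end{remark}

\end{document}
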